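\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tm}{{\bf T}}
\newcommand{\Sm}{{\bf S}}
\newcommand{\Vm}{{\bf V}}
\newcommand{\Sv}{\vec{\bf S}}
\newcommand{\Yv}{\vec{\bf Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Cbest}{\overline{C}}
\newcommand{\Cworst}{\underline{C}}

\title{Best and Worst Timing Channels for Identical Quanta}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
{\small\em
A source releases $M$ identical quanta before a deadline, and each reaches a
target after an i.i.d.\ delay. If one quantum can carry $\log N$ nats, the bounds
of Rose, Mian and Song place the capacity of all $M$ between
$M\log N-\log M!$ and $M\log N$. We determine how far these bounds can be
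improved in terms of $M$ and $N$. The upper bound cannot be improved: explicit
delay densities, depending on $M$ and $N$, come arbitrarily close to it. The
lower bound can: every memoryless channel of capacity $\log N$ carries at least
$\frac{N-1}{2}\log(1+\frac MN)-\frac N4$ nats in $M$ unordered outputs. For
$N\ge2$ the worst-case timing capacity is within absolute constant factors of
the Bose--Einstein entropy $\log\binom{N+M-1}{M}$. For slotted emission it is
asymptotically one half of that entropy as $N$ and $M/N$ tend to infinity. At a
fixed emission rate we also find the least capacity per quantum for a given
delay entropy, up to constant factors, and the greatest under constraints on
mean and entropy, up to an additive term that vanishes at low and at high load.}

\section{Introduction}
A cell that signals with molecules of one kind can choose when each molecule
leaves, but its target cannot tell which departure produced which arrival. The
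transit itself may involve diffusion, flow, trapping or active transport, and
its law is seldom known in detail. It is therefore useful to have capacity
bounds that depend on only one or two numbers describing the medium. Rose, Mian
and Song \cite{RMS} argued for such ``mechanism-blind'' bounds and introduced
the model studied here, a relative of the queueing channel of \cite{AV} and the
Brownian channel of \cite{Eck}.

Their general bounds use a single number, the capacity $\log N$ of one quantum.
We may think of $N$ as the number of emission times that the receiver can
resolve. Then $M$ labelled quanta carry $M\log N$ nats, and removing the labels
costs between $0$ and $\log M!$. Each end of this range leaves a question. The
authors looked for a better upper bound without success, and traced the
difficulty to a conflict: independent emissions make the arrivals most random,
whereas simultaneous emissions lose nothing when sorted. The lower bound is
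negative once $M$ exceeds about $eN$, so it says nothing about a crowded
channel. Rose and Mian later gave sharper bounds for exponential first passage
\cite{RM1,RM2} and an upper bound for finite-mean first passage at a constant
emission rate \cite{RM3}.

Unordered outputs have also been studied under the name of noisy permutation
channels. For a fixed finite channel matrix of rank $r$, Makur \cite{Mak} showed
that $(\frac{r-1}{2}-o(1))\log M$ nats are achievable as $M\to\infty$, and Tang
and Polyanskiy \cite{TP} proved the converse for strictly positive matrices.
Since $r\ge N$, this suggests the coefficient $(N-1)/2$. However, the error
terms depend on the matrix, and at a constant emission rate $N$ grows in
proportion to $M$. The same factor $\frac12$ is familiar from multinomial
sources \cite{XB}, the Poisson channel \cite{Mar,LM} and frequency-based channels
\cite{GSW}. What the timing problem needs is a bound that holds uniformly over
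all channels and all $M$.

We give such a bound, together with examples that limit further improvement at
both ends.
\begin{itemize}
\item For every $M\ge1$ and $N>1$, the supremum of capacity over first-passage
densities is exactly $M\log N$ (Theorem~\ref{thm:best}). The densities that
approach it depend on $M$ and $N$, oscillate rapidly, and extend far beyond the
deadline.
\item Every memoryless channel of capacity at least $\log N$ retains at least
$\frac{N-1}{2}\log(1+\frac MN)-\frac N4$ nats when its $M$ outputs are unordered
(Theorem~\ref{thm:lower}).
\item For $N\ge2$, the infimum over first-passage densities lies between $1/48$
and $13$ times $\log\binom{N+M-1}{M}$ (Theorem~\ref{thm:worst}). For slotted
emission the ratio tends to $\frac12$ as $N$ and $M/N$ tend to infinity, so the
factor $\frac12$ in the preceding bound is sharp (Theorem~\ref{thm:slot}).
\item At emission rate $\rho$ and first-passage entropy $h$, the least capacity
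per unit time has order $e^{-h}\log(\rho e^h)$ when $\rho e^h$ is large
(Theorem~\ref{thm:rate}). If the mean is at most $1/\lambda$ and the entropy at
least $h$, the supremum of capacity per quantum is
$1-h-\log\min\{\lambda,\rho\}$, up to a term that is below $1.9$ nats and
vanishes as $\lambda/\rho$ tends to $0$ or $\infty$ (Theorem~\ref{thm:outer}).
The extremal examples depend on $\rho$.
\end{itemize}

We begin by defining the problem and treating simultaneous emission. We then
analyze emission times drawn from an urn, construct worst-case densities, and
pass to capacity per quantum and per unit time. Each result is stated at the
end of the derivation that proves it.

\section{Problem Definition}
Quantum $m=1,\dots,M$ leaves at time $T_m\in[0,\tau]$ and arrives at
$S_m=T_m+D_m$. The $D_m$ are i.i.d.\ with density $g$ on $[0,\infty)$ and are
independent of $\Tm$. The receiver sees the sorted vector $\Sv$. We write
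$$
C_M=\sup I(\Sv;\Tm),
$$
where the law of $\Tm$ is arbitrary, with atoms and ties allowed as in
\cite{RMS}. Logarithms are natural, $h(\cdot)$ is differential entropy and $\KL$
is relative entropy. The unsorted channel has capacity $MC_1$, and the sorting
permutation has entropy at most $\log M!$. This gives the bounds of \cite{RMS},
\begin{equation}\label{eq:sandwich}
MC_1-\log M!\le C_M\le MC_1 .
\end{equation}

For real $N>1$, the best bounds that can be stated in terms of $M$ and $N$ are
$$
\Cbest(M,N)=\sup_g\{C_M: C_1\le\log N\},\qquad
\Cworst(M,N)=\inf_g\{C_M: C_1\ge\log N\}.
$$
By scaling, neither depends on $\tau$. We call a channel {\em slotted} if
emissions are restricted to $\{0,\tau/K,\dots,(K-1)\tau/K\}$ for some integer
$K$. The corresponding infimum, over $g$ and $K$, is $\Cworst_{\rm slot}(M,N)$.
Timing channels are unslotted unless we say otherwise.

Our yardstick is the Bose--Einstein entropy
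$$
B(M,N)=\log\binom{N+M-1}{M}=\sum_{m=1}^M\log\Bigl(1+\frac{N-1}{m}\Bigr).
$$
For integer $N$ it is the logarithm of the number of ways to place $M$ identical
quanta in $N$ cells. Let $\beta(x)=(1+x)\log(1+x)-x\log x$, the largest entropy
of a nonnegative integer variable of mean $x$. This function is increasing and
concave, with $x\beta(1/x)=\beta(x)\le1+\log(1+x)$. Using $\log(1+x)\ge x/(1+x)$
and comparing sums with integrals, we have
\begin{equation}\label{eq:B}
(N-1)\log\Bigl(1+\frac MN\Bigr)\le B(M,N)\le(N-1)\,\beta\Bigl(\frac M{N-1}\Bigr)
\le N\beta\Bigl(\frac MN\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:B2}
B(M,N)\le(N-1)\Bigl[\log\Bigl(1+\frac MN\Bigr)+1.7\Bigr]\qquad(N\ge2).
\end{equation}
Also, $B(M,N)/M\to\beta(x)$ when $M\to\infty$ and $N/M\to x>0$.

\section{Mutual Information for Simultaneous Emission}
If all quanta leave together, sorting destroys nothing. The difficulty is to make
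each arrival say something new about the common emission time. We do this by
cutting a chirp pattern into the density. The near-independence of the shifts of
such a pattern is a classical idea, used for instance in zone-plate imaging
\cite{MY}.

Fix $N>1$ and a bounded first-passage density $g_0$ of bounded support. For
large integers $k$ define
\begin{equation}\label{eq:chirp}
A_k=\{x\in\mathbb R: kx^2\bmod1<1/N\},\qquad c_k=\int_{A_k}g_0,\qquad
g_k=\frac{g_0\,{\bf 1}_{A_k}}{c_k}.
\end{equation}
Let $X$ have any density, and let $d\ne0$. For integers $(i,j)\ne(0,0)$, the
variable $iX^2+j(X+d)^2$ is a nonconstant polynomial in $X$, so it too has a
density. By the Riemann--Lebesgue lemma, every nontrivial Fourier coefficient of
the law of $(kX^2,k(X+d)^2)\bmod1$ tends to zero as $k\to\infty$. That law
therefore converges weakly to the uniform law on the torus, and
\begin{equation}\label{eq:equi}
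\Prob(X\in A_k)\to\frac1N,\qquad \Prob(X\in A_k,\ X+d\in A_k)\to\frac1{N^2}.
\end{equation}
By linearity, $\int_{A_k}F\to\frac1N\int F$ for every integrable $F$. Taking $F$
to be $g_0$, $xg_0$ and $g_0\log g_0$ shows that $c_k\to1/N$, that the mean of
$g_k$ tends to that of $g_0$, and that $h(g_k)\to h(g_0)-\log N$. Moreover, for
$D\sim g_k$ and each $d\ne0$, (\ref{eq:equi}) gives
$$
p_k(d):=\Prob(D+d\in A_k)\to1/N .
$$

Now release all $M$ quanta at one time $T$, uniform on $[0,\tau]$. The event that
$S_m-T\in A_k$ for every $m$ is determined by $(\Sv,T)$. It has probability one
under the joint law. Under the product of the marginals it has probability
$E[p_k(T-T')^M]$, where $T'$ is an independent copy of $T$. Data processing for
relative entropy and bounded convergence give
$$
I(\Sv;T)\ge-\log E[p_k(T-T')^M]\longrightarrow M\log N .
$$
We record these facts for later use.

\begin{lemma}\label{lem:chirp}
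For the densities (\ref{eq:chirp}), as $k\to\infty$ the mean tends to that of
$g_0$ and $h(g_k)\to h(g_0)-\log N$. For each fixed $M$ and $\tau$, simultaneous
emission at a uniform time gives $\liminf_k I(\Sv;\Tm)\ge M\log N$.
\end{lemma}

Apply the lemma with some $N'\in(1,N)$ in place of $N$, and with $g_0$ uniform on
$[0,L]$, where $N'(1+\tau/L)<N$. Every arrival lies in $[0,L+\tau]$, so
$$
C_1\le\log(L+\tau)-h(g_k)\longrightarrow\log\bigl(N'(1+\tau/L)\bigr)<\log N .
$$
Hence $\Cbest(M,N)\ge M\log N'$. Letting $N'\uparrow N$ and using
(\ref{eq:sandwich}) proves the first theorem.

\begin{theorem}\label{thm:best}
{\bf [The data processing bound is optimal]}
For every integer $M\ge1$ and real $N>1$,
$$\Cbest(M,N)=M\log N .$$
The supremum is approached by uniform densities on finite unions of intervals.
\end{theorem}

\section{P\'olya Urn $\Tm$}
We now derive a lower bound for an arbitrary memoryless channel, with $C_M$
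denoting the capacity when only the multiset of the $M$ outputs is observed.
Suppose first that the channel $W(y|x)$ has finite alphabets and that an input
law $p$ gives mutual information $I(p,W)\ge\log N$. Let $q=pW$, and discard
letters at which $p$ or $q$ vanishes.

Inputs are drawn from the urn of Blackwell and MacQueen \cite{BM}. With
probability $N/(N+m)$, input $m+1$ is a fresh draw from $p$. Otherwise it copies
a uniformly chosen earlier input. Equivalently, let $\gamma_x$ be independent
gamma variables of shape $Np_x$ and scale one, and put
$$
\Gamma=\sum_x\gamma_x,\qquad P_x=\gamma_x/\Gamma .
$$
Then $\Gamma$ is gamma of shape $N$ and is independent of $P$. Given the
$\gamma_x$, the inputs $X_1,X_2,\dots$ are i.i.d.\ with law $P$. Let
$Y_1,Y_2,\dots$ be the outputs and let $I_m=I(P;Y_1,\dots,Y_m)$. The multiset of
outputs is a sufficient statistic for $P$, so data processing gives
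$C_M\ge I_M$.

We first express $I_M$ through scalar random variables, one pair for each
output letter. We then show that exponential variables, which arise from the
noiseless channel, are the worst case for the resulting bound.

\subsection{The Increments of $I_m$}
The increment
$$
\Delta_m=I_{m+1}-I_m=H(Y_{m+1}|Y_1,\dots,Y_m)-H(Y_1|P)
$$
is bounded and nonincreasing in $m$, so $I_m$ is concave with $I_0=0$. The laws
of $Y_{m+1}$ given $P$, and given $X_1,\dots,X_m$, are respectively
$$
Q=PW,\qquad Q_m=\frac{Nq+\sum_{i\le m}W(\cdot|X_i)}{N+m}.
$$
Both have mean $q$. The past outputs are conditionally independent of $Y_{m+1}$
given the past inputs, and therefore
\begin{equation}\label{eq:inc}
\Delta_m\ge H(Y_{m+1}|X_1,\dots,X_m)-H(Y_1|P)=E\,\KL(Q\|q)-E\,\KL(Q_m\|q).
\end{equation}

Next we randomize the sample size. This leads to an integral of the kind found
in information--estimation identities for the Poisson channel \cite{AW}. Given
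$\Gamma$, let $m_t$ be a Poisson process of rate $\Gamma$, with the pair
$(\Gamma,m_t)$ independent of $P$, the inputs and the outputs. Given $m_t$, the
variable $\Gamma$ is gamma with shape $N+m_t$ and scale $1/(1+t)$. Its
conditional mean is $\Gamma_t=(N+m_t)/(1+t)$. Put $\nu=M/N$, so that
$E[m_\nu]=M$. By concavity,
\begin{equation}\label{eq:poisson}
I_M\ge E[I_{m_\nu}]=\int_0^\nu E[\Gamma\Delta_{m_t}]\,dt
=\int_0^\nu E[\Gamma_t\Delta_{m_t}]\,dt .
\end{equation}

Let $\phi(x)=x\log x$, and for each output letter define the mean-one variables
$$
\Lambda^y=\frac{\Gamma Q(y)}{Nq(y)},\qquad
\Lambda^y_t=\frac{\Gamma_tQ_{m_t}(y)}{Nq(y)} .
$$
Expanding the logarithm gives
$$
N\sum_yq(y)\phi(\Lambda^y)=\phi(\Gamma)-\Gamma\log N+\Gamma\,\KL(Q\|q),
$$
and likewise for $\Lambda_t^y$, $\Gamma_t$ and $Q_{m_t}$. We take expectations
and subtract. Since $E\Gamma=E\Gamma_t=N$, independence and (\ref{eq:inc}) yield
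$$
E[\Gamma_t\Delta_{m_t}]\ge NJ(t)-\bigl(E\phi(\Gamma)-E\phi(\Gamma_t)\bigr),
\qquad
J(t):=\sum_yq(y)\bigl(E\phi(\Lambda^y)-E\phi(\Lambda_t^y)\bigr).
$$
The digamma function satisfies $\psi(n+1)\le\log n+\frac1{2n}$ for real $n>0$.
With $n=N+m_t$ this gives
$$
E[\phi(\Gamma)|m_t]-\phi(\Gamma_t)=\frac{n(\psi(n+1)-\log n)}{1+t}
\le\frac1{2(1+t)} .
$$
Substituting in (\ref{eq:poisson}), we obtain
\begin{equation}\label{eq:IJ}
I_M\ge N\int_0^\nu J(t)\,dt-\frac12\log(1+\nu).
\end{equation}

\subsection{$E\phi(\Lambda_t)$}
Fix $y$, drop it from the notation, and put $z_x=W(y|x)/(Nq(y))$. The numbers
$w_x=Np_xz_x$ form the posterior law of the input under $p$, so they sum to one.
We have
$$
\Lambda=\sum_x\gamma_xz_x,\qquad \Lambda_t=\frac{1+\sum_xn_xz_x}{1+t},
$$
where $n_x$ counts the occurrences of $x$ among the first $m_t$ inputs. Given
the $\gamma_x$, these counts are independent Poisson variables of means
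$t\gamma_x$. For $u\ge0$, with $\xi_x=uz_x/(1+t)$, it follows that
\begin{equation}\label{eq:laplace}
\Lap(u):=Ee^{-u\Lambda}=\prod_x(1+uz_x)^{-Np_x},\qquad
Ee^{-u\Lambda_t}=\prod_x\bigl((1+t)e^{\xi_x}-t\bigr)^{-Np_x}.
\end{equation}

To compare the two products, let
$$
a=a(t)=\sqrt{\frac t{1+t}},\qquad \eta=\frac1{1+a}=(1+t)(1-a),\qquad
F(\xi)=(1+t)e^{(1-\eta)\xi}-te^{-\eta\xi}.
$$
Then $F(0)=1$ and $F'(0)=(1+t)a$. Since $(1+t)(1-\eta)^2=t\eta^2$, we have
$F''\ge0$ on $[0,\infty)$. Thus $F(\xi)\ge1+(1+t)a\xi$ there, that is,
$$
(1+t)e^{\xi_x}-t\ge(1+auz_x)\,e^{(1-a)uz_x}.
$$
By (\ref{eq:laplace}), $Ee^{-u\Lambda_t}\le Ee^{-u(a\Lambda+1-a)}$ for every
$u\ge0$. Now
$$
\phi(x)=\int_0^\infty\bigl[e^{-ux}-1+x(1-e^{-u})\bigr]\frac{du}{u^2},
$$
and for each $x\ge0$ the integrand has constant sign. By Fubini's theorem, any
nonnegative $Z$ of mean one and finite variance has
$E\phi(Z)=\int_0^\infty(Ee^{-uZ}-e^{-u})u^{-2}du$. Consequently
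$$
E\phi(\Lambda_t)\le E\phi(a\Lambda+1-a).
$$
For $0<c<1$, the derivative of $E\phi(c\Lambda+1-c)$ in $c$ is
$E[(\Lambda-1)\log(\Lambda+\frac{1-c}c)]$. Averaging over $y$, we arrive at
\begin{equation}\label{eq:JR}
J(t)\ge\int_{a(t)}^1R\Bigl(\frac{1-c}c\Bigr)dc,\qquad
R(r):=\sum_yq(y)\,E\bigl[(\Lambda^y-1)\log(\Lambda^y+r)\bigr].
\end{equation}

\subsection{$R(r)$ and the Exponential Law}
This is the only step that uses $I(p,W)\ge\log N$. Fix $r>0$ and $y$. The formula
$\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$ gives
$$
E[(\Lambda-1)\log(\Lambda+r)]
=\int_0^\infty\frac{e^{-ru}}u\bigl(\Lap(u)+\Lap'(u)\bigr)du .
$$
For a unit exponential variable, with transform $\Lap_0(u)=1/(1+u)$, this equals
$$
R_0(r)=\int_0^\infty\frac{e^{-ru}}{(1+u)^2}\,du .
$$
Both variables have mean one, so $\Lap-\Lap_0=O(u^2)$ at zero. Integration by
parts then has no boundary terms, and
$$
E[(\Lambda-1)\log(\Lambda+r)]-R_0(r)
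=\int_0^\infty\omega(u)\Bigl(\frac{\Lap(u)}{\Lap_0(u)}-1\Bigr)\frac{du}{u^2},
\qquad \omega(u)=e^{-ru}\Bigl(1+\frac{ru}{1+u}\Bigr).
$$
The weight $\omega$ is positive. It is nonincreasing because
$(\log\omega)'\le-r+r/(1+u)^2\le0$. By $x-1\ge\log x$ and (\ref{eq:laplace}), the
last integral is at least $\sum_{x:z_x>0}w_x\kappa(z_x)$, where
$$
\kappa(z)=\int_0^\infty\omega(u)\Bigl[\log(1+u)-\frac{\log(1+uz)}z\Bigr]
\frac{du}{u^2}.
$$
Differentiating and substituting $v=uz$, we find
$$
z\kappa'(z)=\int_0^\infty\omega(v/z)\Bigl[\log(1+v)-\frac v{1+v}\Bigr]
\frac{dv}{v^2}.
$$
The bracket is nonnegative, so $z\kappa'(z)$ is nonnegative and nondecreasing in
$z$. Thus $\kappa$ is a convex function of $\log z$. Since $\kappa(1)=0$, we have
$\kappa(z)\ge\kappa'(1)\log z$, where $\kappa'(1)\ge0$ does not depend on $y$.
The average of $\sum_xw_x\log z_x$ over $y\sim q$ is $I(p,W)-\log N\ge0$. This
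proves the comparison.

\begin{lemma}\label{lem:exp}
If $I(p,W)\ge\log N$, then $R(r)\ge R_0(r)$ for all $r>0$.
\end{lemma}

\subsection{A Lower Bound for Every Channel}
Integration by parts and the inequality $\frac1{1+u}\le\frac{1-e^{-u}}u$ give
$$
R_0(r)=1-r\int_0^\infty\frac{e^{-ru}}{1+u}\,du\ge1-r\log\Bigl(1+\frac1r\Bigr).
$$
At $r=(1-c)/c$ the right side equals $c-\varepsilon(c)$, where
$$
\varepsilon(c)=\frac{1-c}c\bigl(-\log(1-c)-c\bigr)\ge0 .
$$
By (\ref{eq:JR}) and Lemma~\ref{lem:exp},
$$
J(t)\ge\frac1{2(1+t)}-\int_{a(t)}^1\varepsilon(c)\,dc .
$$
We have $a(t)\le c$ exactly when $t\le c^2/(1-c^2)$, so
$$
\int_0^\infty\!\!\int_{a(t)}^1\varepsilon(c)\,dc\,dt
=\int_0^1\frac c{1+c}\bigl(-\log(1-c)-c\bigr)dc
\le\frac12\Bigl(1-\frac12\Bigr)=\frac14 .
$$
Equation (\ref{eq:IJ}) now gives $I_M\ge\Phi(M,N)$, where
$$
\Phi(M,N)=\frac{N-1}2\log\Bigl(1+\frac MN\Bigr)-\frac N4 .
$$
Concavity also gives $I_M\ge I_{jM}/j\ge\Phi(jM,N)/j$ for every integer $j\ge1$.

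Finally, consider any channel with $C_1\ge\log N$, and let $1<N'<N$. Mutual
information is the supremum of its values over finite partitions of the output.
So some finite partition and some input law give information above $\log N'$,
and by Carath\'eodory's theorem the input law may be taken to have finite
support. The receiver can quantize its outputs without knowing their order.
Hence the finite case applies with $N'$, and we let $N'\uparrow N$. In summary:

\begin{theorem}\label{thm:lower}
{\bf [Universal lower bound]}
Let $N>1$. For every memoryless channel with $C_1\ge\log N$, including every such
slotted or unslotted timing channel, and every $M\ge1$,
$$
C_M\ge\frac{N-1}2\log\Bigl(1+\frac MN\Bigr)-\frac N4 .
$$
More generally, $C_M\ge\Phi(jM,N)/j$ for every integer $j\ge1$.
\end{theorem}

\section{Worst-Case First Passage}
We construct the examples on a circle and transfer them to the line as follows.
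Given $\tilde D$ with a density on $[0,\tau)$, set $D=\tilde D+\tau U$, where $U$
is independent and uniform on $\{0,\dots,L-1\}$. The residue of an arrival is
$Y_m=(T_m+\tilde D_m)\bmod\tau$. Knowing $\Sv$ is equivalent to knowing the
sorted residues $\Yv$ and the quotients $\lfloor S_m/\tau\rfloor$ listed in the
same order. Each quotient lies in $\{0,\dots,L\}$. Given $\Tm$ and all the
$\tilde D_m$, the quotients are independent and each is uniform on $L$ values.
Therefore
\begin{equation}\label{eq:wrap}
I(\Yv;\Tm)\le I(\Sv;\Tm)\le I(\Yv;\Tm)+M\log(1+1/L).
\end{equation}
The first inequality preserves a lower bound on $C_1$, and $L$ is arbitrary. It
thus suffices to bound $\Cworst$ and $\Cworst_{\rm slot}$ from above using
circular channels.

\subsection{Band-Limited First Passage}
We use Bohman's kernel \cite{Boh},
$$
f(x)=\frac1{\pi^2}\Bigl(\int_{-\pi/2}^{\pi/2}e^{iux}\cos u\,du\Bigr)^2
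=\frac{4\cos^2(\pi x/2)}{\pi^2(1-x^2)^2}.
$$
By Parseval's identity it is a probability density of mean zero and variance
one. It satisfies $f\le4/\pi^2$ and $f(x)=O(x^{-4})$, and its Fourier transform
vanishes outside $(-\pi,\pi)$. The transform of $x\mapsto f(x-t)f(s-x)$
therefore vanishes outside $(-2\pi,2\pi)$. Poisson summation gives, for all real
$s$ and $t$,
\begin{equation}\label{eq:factor}
\sum_{j\in\mathbb Z}f(j-t)=1,\qquad
\sum_{j\in\mathbb Z}f(j-t)f(s-j)=(f*f)(s-t).
\end{equation}
So adding noise of density $f*f$ to $t$ is the same as moving to a random integer
$j$ with probability $f(j-t)$ and then adding noise of density $f$.

Take $\tau=K=\lceil5.85N\rceil\le7N$, and let $\tilde D$ be noise of density
$f*f$ reduced modulo $K$. This reduction cannot increase entropy, and $f*f$ has
variance two, so
$$
h(\tilde D)\le\tfrac12\log(4\pi e)<\log5.85 .
$$
A uniform input to the circular channel thus carries
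$\log K-h(\tilde D)\ge\log N$ nats. On the other hand, by (\ref{eq:factor}),
$\Yv$ depends on $\Tm$ only through the numbers of quanta that visit each of the
$K$ integers modulo $K$. Hence $I(\Yv;\Tm)\le B(M,K)$, and (\ref{eq:wrap}) gives
\begin{equation}\label{eq:upper}
\Cworst(M,N)\le B(M,\lceil5.85N\rceil)\le B(M,7N).
\end{equation}
For $N\ge2$ we have $7N-1\le13(N-1)$, so $B(M,7N)\le13B(M,N)$ term by term.

We now compare the lower bounds with $B$, still for $N\ge2$. If $M\le N$, then
(\ref{eq:sandwich}) gives $C_M\ge\sum_{m\le M}\log(N/m)$, a sum of nonnegative
terms. The indices $m\le N/2$ make up at least a third of $1,\dots,M$, and for
them $\log(N/m)\ge\frac12\log(1+N/m)$. Since the terms of $B$ decrease,
$C_M\ge B(M,N)/6$.

If $M\ge N$, put $x=\log(1+6M/N)\ge\log7$. Then $\frac12(x-1)\ge\frac18(x+1.7)$.
Theorem~\ref{thm:lower} with $j=6$ and (\ref{eq:B2}) give
$$
C_M\ge\frac16\cdot\frac{N-1}2\,(x-1)\ge\frac{B(6M,N)}{48}\ge\frac{B(M,N)}{48}.
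$$

Lastly, (\ref{eq:sandwich}) and (\ref{eq:upper}) imply
$$
B(M,N)-M^2/N\le\Cworst(M,N)\le B(M,N)+M\log7,
$$
while $B(M,N)\ge M\log(N/M)$. We collect these estimates in a theorem.

\begin{theorem}\label{thm:worst}
{\bf [The worst case has Bose--Einstein order]}
For every integer $M\ge1$ and real $N\ge2$,
$$
\frac1{48}\log\binom{N+M-1}M\le\Cworst(M,N)\le13\log\binom{N+M-1}M .
$$
Moreover, $\Cworst(M,N)/B(M,N)\to1$ as $M/N\to0$.
\end{theorem}

\subsection{Special Case: slotted emission}
Fix an integer $k\ge2$, and let $\tau=K=k\ell$ with emission at integer times.
Let $Z$ be zero with probability $1-\epsilon$, and otherwise uniform on the $k$
multiples of $\ell$ modulo $K$. In the second case we call the quantum
{\em scrambled}. Choose $\epsilon>0$, depending only on $k$, so that
$H(Z)\le1/k$. Let $\tilde D$ be $Z$ plus an independent uniform variable on
$[0,1)$, and note that the fractional parts carry no information. With
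$\ell=\lceil Ne^{1/k}/k\rceil$, one quantum carries $\log K-H(Z)\ge\log N$ nats
through the circular channel.

No quantum leaves its residue class modulo $\ell$. Consider one class holding $m$
quanta. This is a $k$-ary symmetric permutation channel as in \cite{Mak}, and we
bound it directly. Its vector of output counts has entropy at most
$(k-1)\log(1+m)$. Given the input and the set of scrambled quanta, that vector
is a translate of a uniform multinomial vector with $n$ trials, where $n$ is
binomial with parameters $m$ and $\epsilon$. By Stirling's formula, each value of
the multinomial has probability $O_k((1+n)^{-(k-1)/2})$. Also,
$$
E\log(1+n)\ge-\log E\frac1{1+n}\ge\log\bigl(\epsilon(1+m)\bigr).
$$
The class therefore carries at most $\frac{k-1}2\log(1+m)+O_k(1)$ nats.

The class totals are known at both ends and have entropy at most
$B(M,\ell)\le\ell(1+\log(1+M/\ell))$. Given the totals, the classes are parallel
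independent channels. Concavity of the logarithm then gives
$$
I(\Yv;\Tm)\le\ell\Bigl[\frac{k+1}2\log\Bigl(1+\frac M\ell\Bigr)+O_k(1)\Bigr].
$$
When $N\to\infty$ and $M/N\to\infty$, the right side is asymptotic to
$e^{1/k}\frac{k+1}{2k}N\log(M/N)$. By (\ref{eq:B}) and (\ref{eq:B2}),
$B(M,N)\sim N\log(M/N)$ in the same limit. We use (\ref{eq:wrap}) and then let
$k\to\infty$. Theorem~\ref{thm:lower} supplies the matching lower bound.

\begin{theorem}\label{thm:slot}
{\bf [The factor $\frac12$ is sharp]}
If $N\to\infty$ and $M/N\to\infty$, at any relative speed, then
$$
\Cworst_{\rm slot}(M,N)=\Bigl(\frac12+o(1)\Bigr)\log\binom{N+M-1}M .
$$
\end{theorem}

\section{Bounds on Channel Capacity at a Fixed Emission Rate}
As in \cite{RMS}, we now hold $g$ fixed, set $\tau=M/\rho$ and let $M\to\infty$.
The capacity per quantum $C_q$ is the limit of $C_M/M$, and the capacity per unit
time is $C_t=\rho C_q$. We do not need the limit to exist: lower bounds on $C_q$
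refer to the limit inferior and upper bounds to the limit superior.

Both upper bounds below rest on one observation. Divide the output space of a
channel $W$ into countably many cells, give cell $j$ a reference law $\mu_j$, and
put
$$
d(t)=\sum_jW(j|t)\,\KL\bigl(W(\cdot|t,j)\,\|\,\mu_j\bigr).
$$
Let $\Yv$ be the unordered outputs and $\Vm$ the vector of cell counts. Let
$W^\circ$ choose a cell as $W$ does and then draw from its reference law. The two
channels give $\Vm$ the same law given $\Tm$. Under $W^\circ$, the law of $\Yv$
given $\Vm$ does not depend on $\Tm$. Hence $I(\Yv;\Tm|\Vm)$ is at most the
average relative entropy between the laws of $\Yv$ given $\Tm$ under $W$ and under
$W^\circ$. By data processing this is at most the corresponding quantity for
ordered outputs, which is $\sum_mE\,d(T_m)$. Adding $I(\Vm;\Tm)\le H(\Vm)$ proves
the following.

\begin{lemma}\label{lem:cell}
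For every input law, $I(\Yv;\Tm)\le H(\Vm)+\sum_{m=1}^ME\,d(T_m)$.
\end{lemma}

\subsection{Least Capacity for a Given Entropy}
Suppose $g$ has finite entropy $h$, and put $\nu=\rho e^h$. A uniform emission
time gives $C_1\ge\log\tau-h=\log(M/\nu)$. We may therefore take $N=M/\nu$ in
(\ref{eq:sandwich}) and in Theorems~\ref{thm:lower} and~\ref{thm:worst}. Dividing
by $M$ and passing to the limit gives
\begin{equation}\label{eq:Cq}
C_q\ge\max\Bigl\{1-\log\nu,\ \ \frac{2\log(1+\nu)-1}{4\nu},\ \
\frac{\beta(1/\nu)}{48}\Bigr\}.
\end{equation}

For the converse we need a density that does not change with $M$. Let $g_L$ be
$f*f$ conditioned on $[-2L,2L]$. A shift by $2L$ makes it causal and changes no
information. Its variance is at most two, so $e^{h(g_L)}<5.85$. For large $L$ we
also have $g_L\le1$. Rescaling it to have entropy $h$ at emission rate $\rho$ is
equivalent to using $g_L$ itself with $\tau=Me^{h(g_L)}/\nu\le5.85M/\nu$.

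Put $f_L=f{\bf 1}_{[-L,L]}$ and $\sigma=\int f_L$. By (\ref{eq:factor}), the
remainder
$$
r(s|t)=g_L(s-t)-\sum_jf_L(j-t)f_L(s-j)
$$
lies in $[0,1]$, vanishes for $|s-t|>2L$, and has total mass $O(L^{-3})$
uniformly in $t$. Consider the channel that outputs the symbol $j$ with
probability $\sigma f_L(j-t)$, and otherwise outputs a real number according to
the sub-density $r(\cdot|t)$. Replacing each symbol $j$ by a draw from
$f_L(\cdot-j)/\sigma$ reproduces the timing channel. It is thus enough to bound
this auxiliary channel.

Make each symbol a cell, and divide the real outputs into intervals of length $L$
with uniform reference laws. At most $(1+1/L)\tau+O(L)$ cells can be occupied.
For a given $t$, the remainder meets at most five intervals. If its masses there
are $\epsilon_i$, then
$$
d(t)\le\sum_i\epsilon_i\log(L/\epsilon_i)=O(L^{-3}\log L).
$$
Lemma~\ref{lem:cell} now gives
$$
C_q\le\beta\bigl(5.85(1+1/L)/\nu\bigr)+O(L^{-3}\log L),
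$$
which is below $\beta(6/\nu)$ for large $L$. We have proved the next theorem.

\begin{theorem}\label{thm:rate}
{\bf [$C_q$ and $C_t$ for a given entropy]}
Let $\rho>0$, $h\in\mathbb R$ and $\nu=\rho e^h$. Every first-passage density of
entropy $h$ satisfies (\ref{eq:Cq}), and in particular
$$
C_t\ge e^{-h}\Bigl[\frac12\log(1+\rho e^h)-\frac14\Bigr].
$$
For each $\rho$ and $h$, some bounded density of bounded support and entropy $h$
has
$$
C_q\le\beta(6/\nu)\le6\beta(1/\nu),\qquad\text{and hence}\qquad
C_t\le6e^{-h}\bigl[1+\log(1+\rho e^h/6)\bigr].
$$
\end{theorem}

\subsection{Greatest Capacity for a Given Mean and Entropy}
Suppose now that $g$ has mean at most $1/\lambda$ and entropy at least $h$, which
requires $h\le1-\log\lambda$. Define
$$
\chi=\lambda/\rho,\qquad \theta=\min\{\chi,1/\chi\},\qquad
C^*=1-h-\log\min\{\lambda,\rho\}.
$$
Fix $\delta>0$ and an offset $w\in[0,1)$. Assign an arrival $s$ to cell
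$\lfloor s/\delta+w\rfloor$, with uniform reference laws. A quantum released at
$t$ advances by
$$
Z_t=\lfloor(t+D)/\delta+w\rfloor-\lfloor t/\delta+w\rfloor
$$
cells, and $d(t)=H(Z_t)+\log\delta-h(g)$. The average of $E[Z_t]$ over $w$ is
$E[D]/\delta$. By concavity of $\beta$, the average of $d(t)$ over $w$ is at most
$\beta(1/(\lambda\delta))+\log\delta-h$.

Let $n=\lfloor\tau/\delta\rfloor+2$. The counts in cells $0,\dots,n-1$ have total
entropy at most $n\beta(M/n)=M\beta(n/M)$. The later counts satisfy
$$
\sum_{i\ge1}i\,E[V_{n-1+i}]\le M\bigl(1+1/(\lambda\delta)\bigr).
$$
We apply $\beta(x)\le yx-\log(1-e^{-y})$ to the $i$th of them with $y=i/\sqrt M$.
Their total entropy is then at most $\sqrt M(1+1/(\lambda\delta)+\pi^2/6)$.
Averaging Lemma~\ref{lem:cell} over $w$ gives
$$
C_q\le\beta\Bigl(\frac1{\rho\delta}\Bigr)+\beta\Bigl(\frac1{\lambda\delta}\Bigr)
+\log\delta-h .
$$
Choose $\delta=\sqrt\theta/\min\{\lambda,\rho\}$. Since
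$\beta(1/x)+\log x=(1+1/x)\log(1+x)\le1+x/2$, we obtain
\begin{equation}\label{eq:outer}
C_q\le C^*+\tfrac12\sqrt\theta+\beta(\sqrt\theta).
\end{equation}

It remains to approach $C^*$. If $\rho\le\lambda$, the exponential density of
entropy $h$ is admissible and has $C_q\ge C^*$ by (\ref{eq:Cq}). Let
$\rho>\lambda$. We may assume $C^*>0$, and we take $0<2\epsilon<C^*$. Let $g_0$
be the exponential density of rate $\lambda$ conditioned on $[0,L]$. Its mean is
below $1/\lambda$, and for large $L$ its entropy exceeds
$1-\log\lambda-\epsilon$. Fix an integer $b>\rho(L+1)$.

Apply Lemma~\ref{lem:chirp} with $\log N=C^*-2\epsilon$, with $b$ quanta and with
deadline one. For large $k$ the density $g_k$ meets both constraints, and one
burst of $b$ quanta carries at least $b(C^*-3\epsilon)$ nats. Divide $[0,\tau]$
into $\lfloor M/b\rfloor$ frames of length $b/\rho$ and a remainder. Send an
independent burst in the first unit of each frame, and send any leftover quanta
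at time $\tau$. Each burst arrives within its own frame, so
$C_q\ge C^*-3\epsilon$. This completes the proof of our last theorem.

\begin{theorem}\label{thm:outer}
{\bf [$C_q$ for a given mean and entropy]}
Let $\lambda,\rho>0$ and let $h\le1-\log\lambda$ be finite. Every first-passage
density of mean at most $1/\lambda$ and entropy at least $h$ satisfies
(\ref{eq:outer}). For each $\epsilon>0$, some such density has
$C_q\ge C^*-\epsilon$. The gap $\frac12\sqrt\theta+\beta(\sqrt\theta)$ is below
$1.9$ and tends to zero as $\chi\to0$ or $\chi\to\infty$.
\end{theorem}

Upper bounds for general finite-mean densities were given earlier in \cite{RM3}.
The purpose of (\ref{eq:outer}) here is to show that the chirp example is
asymptotically extremal.

\section{Discussion \& Conclusion}
The two bounds of \cite{RMS} behave very differently. The upper one is already
the best possible in terms of $M$ and the capacity of one quantum. The conflict
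between random arrivals and simultaneous emissions can be made arbitrarily
small, so a better bound must use further properties of $g$. The lower one
misses a term of order $N\log(M/N)$ in a crowded channel. An emitter recovers
that term by letting quanta copy one another's emission times, and for $N\ge2$
no general bound can gain more than a further constant factor.

Theorem~\ref{thm:rate} also bears on the optimum emission rate suggested by the
lower-bound curves in \cite{RMS}. For every density of finite entropy, $C_t$
grows at least logarithmically in $\rho$, so the peak in those curves is not a
global maximum of capacity. Theorem~\ref{thm:outer} shows that when
$h<1-\log\lambda$, no outer bound based only on these constraints can grow more
slowly than linearly in $\rho$.

Our extremal densities vary with $M$ or $\rho$, and we do not offer them as
models of physical transport. They show what a mechanism-blind argument can
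prove, and a particular smooth density may admit much tighter bounds. One
constant also remains undetermined. For unslotted emission, as $N$ and $M/N$ tend
to infinity, Theorem~\ref{thm:lower} and (\ref{eq:upper}) place the limit points
of $\Cworst/B$ between $\frac12$ and $5.85$. We have identified the limit only in
the slotted case.

\end{document}
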